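# Convergent Max-Type Trust-Region Rules for Set Optimization and Their Complexity on Lorentz Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-type nonmonotone method compares each trial value with the maximum of the last $N+1$ objective values. Under a general ordering cone these values need not have a supremum, and the trust-region method for set optimization of Ghosh, Ghosh, Peng and Long uses their coordinatewise maximum. We determine what can replace the supremum. A translation-equivariant choice of a common upper bound gives a convergent method if and only if it minimizes one fixed linear functional over all common upper bounds. Every other choice can cycle. We also characterize the cones for which the coordinatewise maximum works. Convergent choices exist for every cone, and on polyhedral cones they need $O(\epsilon^{-2})$ successful iterations. On the Lorentz cone in $\mathbb R^m$, with $m\ge3$ and $N\ge 2m-4$, the worst-case complexity of every convergent choice is $\epsilon^{-4+4/(m-1)}$, up to a logarithmic factor.

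**Keywords:** Set optimization, Trust-region method, Nonmonotone strategy, Ordering cone, Worst-case complexity

## 1 Introduction

In set optimization, the values of the objective are sets, which are compared by means of a cone $K\subseteq\mathbb R^m$. We consider the problem

$$\text{minimize } F(x)=\{f^1(x),\dots,f^p(x)\},\qquad x\in\mathbb R^n, \tag{SOP}$$

with $f^i\in C^2(\mathbb R^n,\mathbb R^m)$. A set $\mathcal A$ precedes a set $\mathcal B$ if $\mathcal B\subseteq\mathcal A+K$.

Bouza et al. [3] gave a steepest descent method for (SOP), and Ghosh et al. [2] gave a monotone trust-region method. Two nonmonotone versions of the latter were proposed in [1]. One of them, Max-NTRM, accepts a step when the new values lie sufficiently far below the coordinatewise maxima of recent values. Here "below" refers to $K$, whereas the maximum does not. We ask which vectors can serve as the maximum for a given cone, and how the cone affects the cost of the method.

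### 1.1 Related work

The max-type test is due to Grippo et al. [4] and was brought to trust-region methods by Deng et al. [5]. Cartis et al. [6] proved an $O(\epsilon^{-2})$ bound for scalar max-type line searches. For $K=\mathbb R^m_+$, max-type methods were analyzed in [7, 8]. Pinheiro and Grapiglia [9] obtained an $O(\epsilon^{-2})$ bound for average-type multiobjective line searches and noted that their analysis does not cover the max-type. For general cones, Qu et al. [10] studied a max-type line search and Chen et al. [11] an average-type one. These works give sufficient conditions for convergence. We know of no earlier characterization of the admissible reference vectors.

Upper bounds that minimize a linear functional have been used elsewhere. Minimum-trace upper bounds of matrices occur in quantum detection [12], and smallest enclosing balls serve as matrix maxima in image processing [13]. Our proofs borrow the standard trust-region radius estimate [14], the interpolation of prescribed iterates [15], and the half-space argument for enclosing balls [16].

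### 1.2 Motivation

Let $K=\{y\in\mathbb R^2: 2y_1+y_2\ge0,\ y_1+2y_2\ge0\}$. Both $(-1,0)$ and $(0,-1)$ lie strictly below their coordinatewise maximum $(0,0)$, so nothing prevents a method from alternating between them. One would like to use the supremum with respect to $K$. However, suprema of all finite sets exist only when $K$ is simplicial [17]. For every other cone, a choice has to be made.

### 1.3 Contributions

We study the method of [1] with an arbitrary reference vector and with one necessary correction of the reduction ratio (Section 3.2). Convergence means that the criticality measure has lower limit zero. A *max rule* is any translation-equivariant choice of a common upper bound of the recent values.

- Theorem 1 shows that a max rule is convergent exactly when it always minimizes one fixed nonzero functional in the dual cone. This holds for every cone and memory length, and no continuity of the rule is assumed.
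- Theorem 2 lists the cones for which the coordinatewise maximum is convergent. They include all subcones of $\mathbb R^m_+$. For $m\ge 2$, the method can cycle whenever the interior of $K$ contains $\mathbb R^m_+\setminus\{0\}$. These cycles also occur with the uncorrected ratio, so the convergence theorem of [1] fails for such cones.
- Proposition 3 and Theorem 4 show that the scalar bound $O(\epsilon^{-2})$ extends to polyhedral cones but not to all Lorentz cones. On the Lorentz cone in $\mathbb R^m$, with $N\ge2m-4$, the exact exponent is $4-4/(m-1)$ for every convergent max rule. It is already $8/3$ for $m=N=4$, and it tends to $4$ with the dimension.

### 1.4 Organization

Section 2 fixes the notation, and Section 3 states the method. Section 4 contains the two characterizations. Section 5 treats complexity, and Section 6 concludes.

## 2 Preliminaries and Terminologies

Norms are Euclidean, $[k]=\{1,\dots,k\}$, $\mathbf e_r$ is the $r$th coordinate vector, and $y^+$ is the coordinatewise positive part of $y$. The cone $K$ is closed, convex, pointed and solid, with dual cone $K^*$. We write $y\preceq z$ if $z-y\in K$, and $y\prec z$ if $z-y\in\operatorname{int}K$. The first and second derivatives of $f^i$ along $s$ are the vectors $\nabla f^i(x)^\top s$ and $s^\top\nabla^2f^i(x)s$ in $\mathbb R^m$.

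**Definition 1** [3]. The *partition set* $P_x$ consists of the sets $a\subseteq[p]$ obtained by choosing, for each $K$-minimal element $y$ of $F(x)$, one index $i$ with $f^i(x)=y$.

Since $F(x)$ is finite,
$$F(x)\subseteq\{f^i(x):i\in a\}+K\qquad\text{for all }a\in P_x. \tag{1}$$

**Lemma 1** (see [18]). *The oriented distance $\Delta(y)=\operatorname{dist}(y,-K)-\operatorname{dist}(y,\mathbb R^m\setminus(-K))$ satisfies*
$$\Delta(y)=\max\{\langle v,y\rangle: v\in K^*,\ \|v\|=1\}.$$

Thus $\Delta$ is sublinear, $1$-Lipschitz and nondecreasing for $\preceq$. Fix a unit vector $e\in\operatorname{int}K$ and put $\sigma=-\Delta(-e)\in(0,1]$. For $\delta\ge0$ and $y\in\mathbb R^m$,
$$\Delta(y)\le-\delta\ \Longrightarrow\ y\preceq-\delta e\ \Longrightarrow\ \Delta(y)\le-\sigma\delta,\qquad\text{and}\qquad y\preceq\sigma^{-1}\|y\|e. \tag{2}$$

**Definition 2.** The *criticality measure* is
$$\chi(x)=-\min_{a\in P_x,\ \|s\|\le1}\ \max_{i\in a}\Delta(\nabla f^i(x)^\top s)\ \ge0.$$
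It vanishes exactly at the $K$-critical points of [1, 2].

**Definition 3.** Let $w\in K^*\setminus\{0\}$. A *$w$-least upper bound* of a finite set $Y\subset\mathbb R^m$ is a minimizer of $\langle w,z\rangle$ subject to $y\preceq z$ for all $y\in Y$. We always scale $w$ so that $\langle w,e\rangle=1$.

## 3 Max-Type Trust-Region Method with a General Reference Rule

### 3.1 The method

Fix a memory length $N\ge1$ and a *reference rule* $R:(\mathbb R^m)^{N+1}\to\mathbb R^m$.

**Algorithm 1.** Choose $x_0$, $0<\Omega_0\le\Omega_{\max}$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1$. Negative iteration indices are read as $0$. For $k=0,1,\dots$:

1. *Stopping test.* Stop if $\chi(x_k)=0$.
2. *Step.* Let $m_k^i(s)=\nabla f^i(x_k)^\top s+\frac12s^\top\nabla^2f^i(x_k)s$. Choose $(a^k,s_k)$ attaining
$$t_k=\min_{a\in P_{x_k},\ \|s\|\le\Omega_k}\ \max_{i\in a}\ \max\{\Delta(m_k^i(s)),\ \Delta(\nabla f^i(x_k)^\top s)\}.$$
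3. *Reference.* For $i\in a^k$, put $R_k^i=R(f^i(x_{k-N}),\dots,f^i(x_k))$ if $a^{k-N}=\dots=a^k$, and $R_k^i=f^i(x_k)$ otherwise.
4. *Acceptance.* Put
$$\rho_k=\min_{i\in a^k}\frac{\Delta(f^i(x_k+s_k)-R_k^i)}{\Delta(m_k^i(s_k))}.$$
If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
5. *Radius.* Choose $\Omega_{k+1}$ in $[\Omega_k,\Omega_{\max}]$ if $\rho_k\ge\eta_2$, in $[\gamma_2\Omega_k,\Omega_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\Omega_k,\gamma_2\Omega_k]$ otherwise.

**Definition 4.** $R$ is a *max rule* if, for all arguments,

- (R1) $y_j\preceq R(y_0,\dots,y_N)$ for $0\le j\le N$;
- (R2) $R(y_0+z,\dots,y_N+z)=R(y_0,\dots,y_N)+z$.

A max rule is *$w$-least* if it always returns a $w$-least upper bound of its arguments.

Condition (R2) ensures that adding a constant vector to $F$ does not change the iterates. Every cone has $w$-least max rules for each $w\in\operatorname{int}K^*$. Indeed, minimizers exist by compactness, so one can select them for $y_N=0$ and extend by (R2). For $K=\mathbb R^m_+$ this gives the coordinatewise maximum.

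### 3.2 Well-definedness of Algorithm 1

The minimum in Step 2 is attained, and $t_k<0$ if $\chi(x_k)>0$. Hence the denominators in Step 4 are negative.

In [1] the predicted reduction is $\Delta(-m_k^i(s_k))$, whereas we use $-\Delta(m_k^i(s_k))$. To see why a change is needed, let $K=\mathbb R^2_+$, $p=1$, and $f^1(x)=-x(1,\tau)$ on a large interval around $x_0$, with $0<\tau<\eta_1$. The model is exact, but the ratio of [1] equals $\tau/\sqrt{1+\tau^2}$ at every radius. No step is ever accepted.

## 4 Global Convergence Analysis

**Assumption 4.1.** There are $b\in\mathbb R^m$ and $G,H>0$ such that, for all $i,x,s$,
$$b\preceq f^i(x),\qquad\|\nabla f^i(x)^\top s\|\le G\|s\|,\qquad\|s^\top\nabla^2f^i(x)s\|\le H\|s\|^2.$$

We call $R$ *convergent* if, on every problem satisfying Assumption 4.1, every run of Algorithm 1 either stops or has $\liminf_k\chi(x_k)=0$.

For $0<\epsilon\le\frac12$, let $T(\epsilon)\le\infty$ be the first index with $\chi(x_k)\le\epsilon$. Let $S(\epsilon)$ be the number of successful iterations before it. The letter $C$ denotes constants at least $1$ that may depend on $K$, $R$, $N$, the parameters of the algorithm, $b$, $G$, $H$ and $F(x_0)$, but not on $\epsilon$.

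We first bound the margin by which steps are accepted (Lemma 2). Next we turn sequences of values into runs (Lemma 3). Lemmas 4 and 5 then show that $w$-least upper bounds decrease at a definite rate.

**Lemma 2.** *Suppose that*
$$y_N\preceq\dots\preceq y_0\quad\Longrightarrow\quad y_N\preceq R(y_0,\dots,y_N). \tag{3}$$
*Then $\Omega_k\ge\epsilon/C$ for $k<T(\epsilon)$, and each successful iteration $k<T(\epsilon)$ satisfies*
$$f^i(x_{k+1})\preceq R_k^i-\delta e\quad(i\in a^k),\qquad\text{where }\delta=\epsilon^2/C. \tag{4}$$

*Proof.* Scaling a minimizer in Definition 2 by $\min\{\epsilon/H,\Omega_k\}$ gives
$$t_k\le-\tfrac12\epsilon\min\{\epsilon/H,\Omega_k\}. \tag{5}$$
Let $\bar\Omega=(1-\eta_2)\epsilon/(2H)$. If $\Omega_k\le\bar\Omega$, the model error is at most $H\Omega_k^2\le(1-\eta_2)|t_k|$. Hence
$$\Delta(f^i(x_k+s_k)-f^i(x_k))\le\eta_2\Delta(m_k^i(s_k))<0\qquad(i\in a^k).$$
If $\Omega_k\le\gamma_1^N\bar\Omega$, this also holds at the preceding $N$ iterations. Whenever Step 3 then uses $R$, its arguments are nonincreasing. So $f^i(x_k)\preceq R_k^i$ by (3), and $\rho_k\ge\eta_2$.

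It follows that $\Omega_k\ge\min\{\Omega_0,\gamma_1^{N+1}\bar\Omega\}$. Now (4) follows from (5), Step 4 and (2). ∎

Under (3), at most $C\log(1/\epsilon)$ consecutive iterations before $T(\epsilon)$ are therefore unsuccessful. To prove convergence, it suffices to bound $S(\epsilon)$.

**Lemma 3.** *Let $q$ be a positive definite quadratic form on $\mathbb R^n$ and let $T\le\infty$. Let $\xi_k\in\mathbb R^n$ satisfy $0<\|\xi_{k+1}-\xi_k\|\le\Omega_0$, and put $q_k=q(\xi_{k+1}-\xi_k)$. Suppose that*
$$y_{k+1}\preceq R(y_{k-N},\dots,y_k)-q_ke\qquad(0\le k<T), \tag{6}$$
*and that $f(x)=y_k+(q(x-\xi_{k+1})-q_k)e$ near $\xi_k$ for $k\le T$. Then every run on $F=\{f\}$ from $\xi_0$ satisfies*
$$x_k=\xi_k,\qquad\chi(x_k)=\sigma\|\nabla q(\xi_{k+1}-\xi_k)\|\qquad(k\le T).$$

*Proof.* Suppose that the iterates up to index $k$ are as claimed and that $\Omega_k\ge\Omega_0$. The model is
$$m_k(s)=(q(\xi_k+s-\xi_{k+1})-q_k)e,$$
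and it dominates its linear part. Since $t\mapsto\Delta(te)$ is strictly increasing, Step 2 has the unique solution $s_k=\xi_{k+1}-\xi_k$, with $\Delta(m_k(s_k))=-\sigma q_k$. By (6) and (2), $\rho_k\ge1$. So the step is accepted and the radius does not decrease. The formula for $\chi$ follows from Definition 2. ∎

**Corollary 4.1.** *Suppose that a periodic sequence $(y_k)_{k\ge0}$ satisfies $y_{k+1}\prec R(y_{k-N},\dots,y_k)$ for all $k\ge0$. Then $R$* cycles: *there is $f\in C^\infty(\mathbb R,\mathbb R^m)$, constant outside a compact set and with $\{x:f(x)\preceq f(0)\}$ bounded, for which every run from $0$ is periodic and contains no critical point.*

*Proof.* Let $P\ge2$ be a period, $\xi_k=(k\bmod P)\Omega_0/P$, and $q(x)=\tau x^2$. Only finitely many different inequalities occur, so (6) holds for small $\tau>0$. Use cutoff functions to join the $P$ local quadratics to the constant $y_0+e$. ∎

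Since $\Delta(-m_k(s_k))\le q_k$, the same cycle occurs with the ratio of [1] when $\tau$ is small.

We next reduce a run on (SOP) to sequences of vectors. Fix $w\in K^*\setminus\{0\}$ and a finite $T\le T(\epsilon)$. Put
$$\varphi(x)=\min_{i\in[p]}\langle w,f^i(x)\rangle\ge\langle w,b\rangle.$$
Split the iterations $0,\dots,T-1$ into maximal *blocks* on which $a^k$ is constant. By (1), some $i\in a^k$ attains $\varphi$ at the first iterate of a block. Let $z_0$ be the value of $f^i$ there, and let $z_1,\dots,z_{\bar\nu}$ be its values after the successful iterations of the block.

Over the block, $\varphi$ decreases by at least $\langle w,z_0-z_{\bar\nu}\rangle$. Summing over blocks gives, for $\kappa>0$,
$$\langle w,z_0-z_{\bar\nu}\rangle\ge\kappa\bar\nu\ \text{ in every block}\quad\Longrightarrow\quad S(\epsilon)\le C/\kappa. \tag{7}$$
Also, with $D=(N+1)G\Omega_{\max}/\sigma$, (2) gives
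$$z_j\preceq z_l+De\qquad\text{if }|j-l|\le N+1. \tag{8}$$

**Lemma 4.** *Let $R$ be a $w$-least max rule. In each block there are integers $\ell(\nu)\in[\max\{0,\nu-N\},\nu]$, nondecreasing in $\nu$, and $w$-least upper bounds $Z_\nu$ of $Y_\nu=\{z_{\ell(\nu)},\dots,z_\nu\}$ such that*
$$z_{\nu+1}\preceq Z_\nu-\delta e\qquad(0\le\nu<\bar\nu).$$
*The vector $Z_{\nu-1}$ is an upper bound of $Y_\nu$, so $V_\nu=\langle w,Z_\nu\rangle$ is nonincreasing.*

*Moreover, let $0<\kappa\le\delta$ and $L\in\mathbb N$. If $V_{\nu-L}-V_\nu\ge\kappa$ for $L\le\nu<\bar\nu$ in every block, then $S(\epsilon)\le CL/\kappa$.*

*Proof.* If Step 3 uses $R$ when $z_{\nu+1}$ is accepted, its arguments are consecutive terms $z_{\ell(\nu)},\dots,z_\nu$, possibly repeated. Take $Z_\nu=R_k^i$ and apply (4).

The iterations that do not use $R$ form an initial part of the block. There $z_{\nu+1}\preceq z_\nu-\delta e$, so we may take $\ell(\nu)=0$ and $Z_\nu=z_0$.

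The claim about $Z_{\nu-1}$ holds because $Y_\nu\subseteq Y_{\nu-1}\cup\{z_\nu\}$. Finally, for $\bar\nu\ge1$ we have $V_0=\langle w,z_0\rangle$, so
$$\langle w,z_0-z_{\bar\nu}\rangle\ge V_0-V_{\bar\nu-1}+\delta\ge\kappa\left(\left\lfloor\frac{\bar\nu-1}{L}\right\rfloor+1\right)\ge\frac{\kappa\bar\nu}{L}.$$
Now apply (7). ∎

The vectors $Z_\nu$ themselves need not decrease in the order of $K$, so the usual max-type argument does not apply. We use Lagrange multipliers instead. A *contact* at $\nu$ is a pair $(j,v)$ with
$$\ell(\nu)\le j\le\nu,\qquad v\in K^*,\qquad\langle v,e\rangle=1,\qquad\langle v,Z_\nu-z_j\rangle=0.$$
The problem in Definition 3 satisfies Slater's condition. By the multiplier theorem and Carathéodory's theorem, there are contacts $(j_\alpha,v_\alpha)$ at $\nu$ with
$$w=\sum_{\alpha=1}^h\lambda_\alpha v_\alpha,\qquad\lambda_\alpha>0,\qquad\sum_\alpha\lambda_\alpha=1,\qquad h\le\min\{m,N+1\}. \tag{9}$$

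**Lemma 5.** *Let $N<\nu<\bar\nu$. Let $(j_\alpha,v_\alpha)$, $\alpha\in[h]$, be any contacts at $\nu$ with $j_1\le\dots\le j_h$, and let $\lambda_\alpha\ge0$. Suppose that $E,M\ge0$ satisfy, for $\nu-N-1\le j<\nu$,*
$$\sum_\alpha\lambda_\alpha\langle v_\alpha,Z_j-Z_\nu\rangle\le E,\qquad\min_\alpha\langle v_\alpha,Z_j-Z_\nu\rangle\ge-M.$$
*Then the tail sums $W_\alpha=\sum_{\beta\ge\alpha}\lambda_\beta$ satisfy*
$$\delta W_\alpha\le hE\,(1+M/\delta)^{h-\alpha}\qquad(\alpha\in[h]).$$

*Proof.* Take $j=j_\alpha-1$ and consider
$$\langle v_\beta,Z_j-Z_\nu\rangle=\langle v_\beta,Z_j-z_{j_\beta}\rangle.$$
For $\beta<\alpha$ this number is nonnegative, because $\ell(j)\le j_\beta\le j+1$. For $\beta=\alpha$ it is at least $\delta$, and for $\beta>\alpha$ it is at least $-M$. Hence $E\ge\delta\lambda_\alpha-MW_{\alpha+1}$, that is,
$$\delta W_\alpha\le E+(1+M/\delta)\,\delta W_{\alpha+1}.$$
Iterate this inequality and use $W_{h+1}=0$. ∎

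**Theorem 1.** *A max rule is convergent if and only if it is $w$-least for some $w\in K^*\setminus\{0\}$. Every other max rule cycles.*

*Proof.* Let $R$ be $w$-least. Apply Lemma 5 to (9) with $E=V_{\nu-N-1}-V_\nu$. We may take $M=D$, since by (8)
$$\langle v_\alpha,Z_j-Z_\nu\rangle\ge\langle v_\alpha,z_j-z_{j_\alpha}\rangle\ge-D.$$
As $W_1=1$, we obtain $E\ge m^{-1}\delta(1+D/\delta)^{1-m}$. Lemma 4 gives $S(\epsilon)\le C\epsilon^{-2m}$, so $R$ is convergent.

Now suppose that $R$ is not $w$-least for any $w$. Let
$$\mathcal D=\{R(u_0,\dots,u_N):u_0,\dots,u_N\in-K\}.$$
By (R2), $R(y_0,\dots,y_N)-z\in\mathcal D$ whenever $z$ is an upper bound of $y_0,\dots,y_N$. If $\operatorname{conv}\mathcal D$ missed $\operatorname{int}K$, separation would give $w\in K^*\setminus\{0\}$ that is nonpositive on $\mathcal D$, and $R$ would be $w$-least.

Hence a convex combination of elements of $\mathcal D$ lies in $\operatorname{int}K$. We may take its coefficients rational. Clearing denominators gives elements $d_j=R(u_0^j,\dots,u_N^j)$ of $\mathcal D$, $j\in[J]$, possibly repeated, with
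$$g=\frac1{2J}\sum_{j=1}^Jd_j\in\operatorname{int}K.$$

Start a sequence at $y_0=0$, and let $j$ run cyclically through $[J]$. At each stage, if $z$ is the last term so far, append
$$z-g+u_0^j,\quad\dots,\quad z-g+u_N^j,\quad z+d_j-2g.$$
Each of the first $N+1$ new terms has $z$ among its $N+1$ predecessors. By (R1), it lies strictly below its reference vector. By (R2), the last new term has reference vector $z-g+d_j$, and it lies strictly below that too. After $J$ stages the last term is $0$ again, so Corollary 4.1 applies. ∎

The coordinatewise maximum satisfies (R1) only when $\mathbb R^m_+\subseteq K$. The next theorem treats it for all cones. Let $Q_r=\{y\in\mathbb R^m_+:y_r=0\}$.

**Theorem 2.** *For every $N\ge1$, the coordinatewise maximum is convergent if and only if*

1. *$y^+\in K$ for all $y\in K$, and*
2. *$Q_r\cap\operatorname{int}K=\emptyset$ for some $r\in[m]$.*

*In that case $S(\epsilon)\le C\epsilon^{-2}$. If condition 2 fails, the rule cycles.*

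*Proof. Sufficiency.* Let $y_N\preceq\dots\preceq y_0$ and $u_j=\max\{y_0,\dots,y_j\}-y_j$. Then $u_0=0$ and $u_{j+1}=(u_j+y_j-y_{j+1})^+$. Condition 1 gives $u_N\in K$, which is (3).

By condition 2 and separation, some $w\in K^*\setminus\{0\}$ is nonpositive on $Q_r$. If $y_j$ has the largest $r$th coordinate among arbitrary $y_0,\dots,y_N$, then $R(y_0,\dots,y_N)-y_j\in Q_r$. Thus (4) gives, in each block,
$$\langle w,z_{\nu+1}\rangle\le\max_{\max\{0,\nu-N\}\le j\le\nu}\langle w,z_j\rangle-\delta.$$
By induction, $\langle w,z_0-z_\nu\rangle\ge\delta\nu/(N+1)$. Now apply (7).

*Necessity of condition 2.* Suppose that $u^r\in Q_r\cap\operatorname{int}K$ for every $r$, and put $g=\tau u^1$ with $\tau>0$. Start at $y_0=0$ and let $r$ run cyclically through $[m]$. If $z$ is the last term so far, append $N$ copies of $z-u^r+mg_r\mathbf e_r$, and then append $z+mg_r\mathbf e_r-g$. After $m$ stages the last term is $0$ again.

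The last term of a stage has reference vector $z+mg_r\mathbf e_r$ and lies strictly below it. At $\tau=0$, all reference vectors equal $0$, and the other terms equal $-u^r\prec0$. By continuity, these terms remain strictly below their reference vectors for small $\tau>0$. Corollary 4.1 applies.

*Necessity of condition 1.* Suppose that it fails. Since $K$ is closed, some $y\in\operatorname{int}K$ has $y^+\notin K$. Put
$$\tau_0=\min\{\tau\ge0:y^++\tau y\in K\}>0,\qquad\tau=\tfrac32\tau_0,\qquad d=y^++\tau y.$$
Then $d\in\operatorname{int}K$. Moreover $d^++2d=(3+\tau)y^++2\tau y\notin K$, because $2\tau/(3+\tau)<\tau_0$.

Consider $f(x)=-xd$ and $x_0=0$, so that $s_k=\Omega_k$. Fix $\gamma\in(1,2]$ with $\gamma\gamma_2^N<1$, and let the run choose $\Omega_{k+1}=\min\{\gamma\Omega_k,\Omega_{\max}\}$ when $\rho_k\ge\eta_2$.

If the arguments of $R$ at iteration $k$ coincide, then $\rho_k=1$. At each of the next $N$ iterations $l$, the reference vector minus the trial value is $\Omega_kd^++\Omega_ld$. This vector is not in $K$, since $\Omega_l\le2\Omega_k$. These $N$ iterations are therefore unsuccessful, and afterwards the arguments of $R$ coincide again.

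The radii are thus summable, while $\chi(x_k)=-\Delta(-d)>0$ for all $k$. Cutting $f$ off outside a large interval makes Assumption 4.1 hold without changing the run. ∎

In particular, the coordinatewise maximum is convergent for every $K\subseteq\mathbb R^m_+$. For $K\supseteq\mathbb R^m_+$, condition 1 is automatic. In that case $K^*\subseteq\mathbb R^m_+$, so the separating vector $w$ must be a multiple of $\mathbf e_r$. Hence a cone containing the orthant gives convergence if and only if it lies in a coordinate half-space $\{y:y_r\ge0\}$.

## 5 Worst-Case Complexity

### 5.1 Polyhedral cones

**Proposition 3.** *If $K$ is polyhedral, every convergent max rule has $S(\epsilon)\le C\epsilon^{-2}$.*

*Proof.* By Theorem 1, the rule is $w$-least. Write each $v_\alpha$ in (9) as a convex combination of vertices of the polytope $\{v\in K^*:\langle v,e\rangle=1\}$. Each vertex that occurs forms a contact with the same index $j_\alpha$.

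By Carathéodory's theorem, $w$ is a positive convex combination of affinely independent vertices of this kind. There are only finitely many such representations of $w$, so all their coefficients are at least $1/C$. Lemma 5, with $M=D$ and $\alpha=h$, gives $V_{\nu-N-1}-V_\nu\ge\delta/C$. Apply Lemma 4. ∎

### 5.2 Lorentz cones

In this subsection $m\ge3$, $R$ is a convergent max rule, and
$$K=\mathbb L^m=\{(y',y'')\in\mathbb R^{m-1}\times\mathbb R:\|y'\|\le y''\}.$$
If $(y',y'')$ is viewed as the ball with center $y'$ and radius $y''$, then $\preceq$ is inclusion. We first show that, in suitable coordinates, $R$ must return the smallest enclosing ball.

**Lemma 6.** *There is a linear automorphism $\Lambda$ of $K$ such that $\Lambda R(y_0,\dots,y_N)$ always minimizes the last coordinate among the upper bounds of $\Lambda y_0,\dots,\Lambda y_N$.*

*Proof.* By Theorem 1, $R$ is $w$-least for some nonzero $w\in K^*=K$. Suppose that $w$ is a multiple of $(u,1)$ with $\|u\|=1$. Choose a unit vector $v\perp u$.

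Every upper bound $(c,r)$ of $(v,0)$ and $(-v,0)$ has $r^2\ge\|c\|^2+1$, so $\langle u,c\rangle+r>0$. Along the upper bounds $(-\tau u,\sqrt{1+\tau^2})$, this quantity tends to $0$ as $\tau\to\infty$. Hence no $w$-least upper bound exists, which is a contradiction.

So $w\in\operatorname{int}K$. The automorphism group of $K$ is transitive on $\operatorname{int}K$ and closed under transposition. We can therefore choose $\Lambda$ with $\Lambda^\top(0,1)=w$. ∎

The unit vector $e\in\operatorname{int}K$ was arbitrary. We now take it along $\Lambda^{-1}(0,1)$ and scale $\Lambda$ so that $\Lambda e=(0,1)$. Relations (6), (8), (9) and Lemmas 4 and 5 can then be read in the coordinates $\Lambda y$, in which $w=e=(0,1)$. We use these coordinates from now on.

**Lemma 7.** *Let $d=\min\{m-1,N+1\}$. There is an integer $L\le C\log(1/\epsilon)$ such that, in every block,*
$$V_{\nu_0}-V_{\nu_0+L}\ge\delta^{2-2/d}/C\qquad(0\le\nu_0<\bar\nu-L).$$

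*Proof.* Write $Z_\nu=(c_\nu,V_\nu)$ and $\mu_\nu=\|c_\nu-c_{\nu-1}\|$.

*Step 1: moving the center lowers the radius.* A contact $(j,v)$ at $\nu$ has $v=(u,1)$ with $\|u\|\le1$ and
$$\langle u,z_j'-c_\nu\rangle=V_\nu-z_j''\ge\|z_j'-c_\nu\|.$$
Hence $z_j'-c_\nu=(V_\nu-z_j'')u$, and $\|u\|=1$ unless $z_j=Z_\nu$.

In (9) we have $\sum_\alpha\lambda_\alpha u_\alpha=0$, so some contact satisfies $\langle u,c_{\nu-1}-c_\nu\rangle\le0$. Since $Z_{\nu-1}$ bounds $Y_\nu$,
$$(V_{\nu-1}-z_j'')^2\ge\|z_j'-c_{\nu-1}\|^2\ge(V_\nu-z_j'')^2+\mu_\nu^2.$$
By (8), $z_j+De$ bounds $Y_{\nu-1}$, so $V_{\nu-1}-z_j''\le D$. Therefore
$$\mu_\nu^2\le2D(V_{\nu-1}-V_\nu). \tag{10}$$

*Step 2: choice of an index.* Put
$$J=1+\lceil\log_2(2+\sqrt{2D}/\delta)\rceil,\qquad L=(N+1)J,\qquad E=V_{\nu_0}-V_{\nu_0+L}.$$
Since $d\ge2$ and $\delta\le1$, we may assume $E<\delta$. Divide $\mu_{\nu_0+1},\dots,\mu_{\nu_0+L}$ into $J$ consecutive groups of length $N+1$. By (10), all these numbers are at most $\sqrt{2D}$.

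If each group maximum is at most half the preceding one, the last is at most $\delta$, and we take $\nu=\nu_0+L$. Otherwise we take a group whose maximum exceeds half the preceding one, and let $\nu$ attain that maximum. In both cases $\nu>\nu_0+N$, and
$$\|c_j-c_\nu\|\le M:=(N+1)\max\{\delta,2\mu_\nu\}\qquad(\nu-N-1\le j<\nu).$$
This $M$ is admissible in Lemma 5 for all contacts at $\nu$. If $\mu_\nu\le2\delta$, that lemma with (9) and $\alpha=1$ gives $E\ge\delta/C$, and we are done. So assume $\mu_\nu>2\delta$.

*Step 3: using fewer contacts.* All the vectors $u_\alpha$ in (9) have norm $1$. Indeed, $z_j=Z_\nu$ would give $V_\nu\le V_{j-1}-\delta$, contrary to $E<\delta$.

Let $\hat u=(c_{\nu-1}-c_\nu)/\mu_\nu$. Since $Z_{\nu-1}$ bounds $Y_\nu$, we have $\langle v_\alpha,Z_{\nu-1}-Z_\nu\rangle\ge0$. Thus $\langle u_\alpha,\hat u\rangle\ge-E/\mu_\nu$ for all $\alpha$.

The polytope $\operatorname{conv}\{u_\alpha\}$ contains $0$. Let $-\tau\hat u$ be its last point on the ray from $0$ in the direction $-\hat u$. Then
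$$0\le\tau\le E/\mu_\nu<\tfrac12.$$
This point lies on the boundary of the polytope in $\mathbb R^{m-1}$. It is therefore a convex combination of at most $d$ of the $u_\alpha$. Keep only these $h\le d$ contacts, ordered by their indices $j_\alpha$, and denote the new weights again by $\lambda_\alpha$. For $\nu-N-1\le j<\nu$,
$$\sum_\alpha\lambda_\alpha\langle v_\alpha,Z_j-Z_\nu\rangle\le E+\tau M\le(2N+3)E.$$
Moreover $\tau=\|\sum_\alpha\lambda_\alpha u_\alpha\|\ge\lambda_1-W_2=1-2W_2$. Hence $W_2\ge\frac14$ and $h\ge2$. Lemma 5 with $\alpha=2$ gives
$$\delta\le CE(1+M/\delta)^{d-2}.$$
By (10), $\delta\le M\le C\sqrt E$. It follows that $\delta^{d-1}\le CE^{d/2}$, as required. ∎

For the lower bound we construct a spiral of points whose enclosing balls shrink at the rate allowed by Lemma 7. The *depth* of a point $x$ in a ball with center $c$ and radius $r$ is $r-\|x-c\|$. We use the standard fact that an enclosing ball is the unique smallest one if its center is a convex combination of enclosed points on its sphere.

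**Lemma 8.** *Fix $d\ge2$. For all small $\delta>0$, there are an integer $T\ge\delta^{-2+2/d}/C$ and a sequence of $T$ points in $\mathbb R^d$, of norm at most $\frac32$, with the following property. In the smallest ball enclosing any $2d-1$ consecutive terms, both the origin and the next term, if there is one, have depth at least $\delta$.*

*Proof.* Define $\tau,\zeta,\vartheta>0$ by
$$\delta=\tau^d/4,\qquad\zeta=\tau^{d-1},\qquad\vartheta^2=1-(d+1)\zeta^2.$$
All asymptotic symbols refer to $\tau\to0$.

*Step 1: the points $A_t$ and the balls.* Extend an orthonormal basis $g_0,\dots,g_{d-1}$ to all integer indices by $g_{t+d}=-g_t$. Let $\Phi$ be the linear similarity with $\Phi g_t=\vartheta g_{t+1}$, and put $A_t=\Phi^tg_0$.

For $c\in\mathbb R^d$, let $\mathcal B_0$ be the ball with center $c$ and radius $r$, where $r^2=1-\zeta+\|c\|^2$. It is the set on which
$$\pi(x)=r^2-\|x-c\|^2=1-\zeta-\|x\|^2+2\langle x,c\rangle$$
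is nonnegative. As $A_{1-d},\dots,A_0$ form an orthogonal basis, there is a unique $c$ with
$$\pi(A_{1-d})=\dots=\pi(A_{-1})=0,\qquad\pi(A_0)=\tau\zeta. \tag{11}$$

For $|l|\le d$ we have $\|A_l\|^2=1+O(\zeta^2)$. So (11) gives $2\langle A_l,c\rangle=(1+o(1))\zeta$ for $1-d\le l\le0$. Hence $4\|c\|^2=(d+o(1))\zeta^2$ and $r\to1$. Since $A_{l+d}=-\vartheta^dA_l$, we also get
$$\pi(A_l)=-(2+o(1))\zeta\qquad\text{for }1\le l\le d\text{ and for }l=-d. \tag{12}$$
Let $\mathcal B_t=\Phi^t\mathcal B_0$, with center $c_t=\Phi^tc$.

*Step 2: the points $B_t$.* Put
$$v=\sum_{i=0}^{d-2}\tau^i(A_{1-d+i}-c),\qquad\beta=\frac r{\|v\|},\qquad B_l=\Phi^{l+d-1}(c-\beta v).$$
Then $\beta\to1$. For $t=l+d-1$, the points $B_l,A_l,\dots,A_{l+d-2}$ lie on the sphere of $\mathcal B_t$, and
$$(B_l-c_t)+\beta\sum_{i=0}^{d-2}\tau^i(A_{l+i}-c_t)=0. \tag{13}$$
On that sphere, $\pi(x)=\Gamma_t-2\langle x-c_t,c_t-c\rangle$, where
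$$\Gamma_t=(1-\vartheta^{2t})r^2-\|c_t-c\|^2.$$
Thus (13) yields
$$\pi(B_l)=(2+o(1))\Gamma_{l+d-1}-\beta\Sigma_l,\qquad\Sigma_l=\sum_{i=0}^{d-2}\tau^i\pi(A_{l+i}). \tag{14}$$

We have $\Gamma_{-1}=O(\zeta^2)$, and for $t\ge1$,
$$\Gamma_t\ge(d+1)\zeta^2r^2-4\|c\|^2=(1+o(1))\zeta^2.$$
By (11) and (12),
$$\Sigma_{-d}=-(2+o(1))\zeta,\qquad\Sigma_{2-d}=\zeta^2,\qquad\Sigma_l=-(1+o(1))\tau^{1-l}\zeta\quad(2-d<l\le0).$$
Substituting in (14) gives
$$\pi(B_{-d})>0,\qquad\pi(B_l)\ge(1+o(1))\tau^{1-l}\zeta\quad(2-d\le l\le0). \tag{15}$$

*Step 3: the sequence.* Consider
$$B_{-d},\ A_{1-d},\ B_{1-d},\ \dots,\ A_{-1},\ B_{-1},\ A_0,\ B_0,\ A_1,\ B_1,\ \dots$$
All terms have norm at most $1+o(1)$. Take the $2d-1$ terms preceding $A_0$, or those preceding $B_0$. In either case they include $B_{1-d},A_{1-d},\dots,A_{-1}$. These points lie on the sphere of $\mathcal B_0$, and their convex hull contains $c$ by (13). The remaining terms lie in $\mathcal B_0$ by (11) and (15). So the smallest enclosing ball is $\mathcal B_0$.

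A point $x\in\mathcal B_0$ has depth at least $\pi(x)/(2r)$. Hence $A_0$, $B_0$ and the origin all have depth at least $(\frac12+o(1))\tau^d$ in $\mathcal B_0$.

Applying $\Phi^t$ gives the same statements for $A_t$, $B_t$ and $\mathcal B_t$, with depths multiplied by $\vartheta^t$. Let $T=\lfloor\zeta^{-2}/(2d+2)\rfloor$. For $0\le t\le T$, Bernoulli's inequality gives $\vartheta^{2t}\ge\frac12$, so the depths are at least $\delta$. Keep the first $T$ terms, and note that $\zeta^{-2}=(4\delta)^{-2+2/d}$. ∎

**Theorem 4.** *Let $K=\mathbb L^m$, $m\ge3$ and $N\ge2$, and let $R$ be any convergent max rule. Put*
$$d_+=\min\{m-1,N+1\},\qquad d_-=\min\{m-1,\lfloor N/2\rfloor+1\}.$$

1. *On every problem satisfying Assumption 4.1,*
$$S(\epsilon)\le C\epsilon^{-4+4/d_+}\log(1/\epsilon).$$
2. *For all small $\epsilon$, there are a $C^\infty$ problem with $p=1$, $n=2$ and a point $x_0$, with $b$, $G$, $H$ and $F(x_0)$ independent of $\epsilon$, such that every run from $x_0$ has*
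$$S(\epsilon)\ge\epsilon^{-4+4/d_-}/C.$$

*In particular, if $N\ge2m-4$, the worst-case exponent is exactly $4-4/(m-1)$.*

*Proof.* Part 1 follows from Lemmas 4 and 7, since $\delta=\epsilon^2/C$.

For part 2, put $d=d_-$, $h=\Omega_0/2$, and now $\delta=(h\epsilon/\sigma)^2$. Take the sequence of Lemma 8 in $\mathbb R^d\subseteq\mathbb R^{m-1}$. After every $2d-1$ terms, insert $N+2-2d$ copies of the origin. Any $N+1$ consecutive terms then consist of $2d-1$ consecutive original terms and copies of the origin. The next term has depth at least $\delta$ in their smallest enclosing ball.

Call the first $T$ terms $y_1',\dots,y_T'$. Put $y_k=(y_k',0)$ and $y_0=2e$. Then
$$y_{k+1}\preceq R(y_{k-N},\dots,y_k)-\delta e\qquad(0\le k<T).$$
For $k\le N$, this follows from (R1), since $y_0$ is an argument and $\|y'_{k+1}\|\le\frac32$. For $k>N$, it follows from Lemma 6 and the depth property.

Next let
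$$\xi_k=kh(1,\sqrt\delta),\qquad q(x)=\frac{\delta x_1^2+x_2^2}{2h^2}.$$
Then $h\le\|\xi_{k+1}-\xi_k\|\le\Omega_0$, $q_k=\delta$, and
$$\sigma\|\nabla q(\xi_{k+1}-\xi_k)\|>\sigma\sqrt\delta/h=\epsilon.$$
Fix a smooth function $\phi$ that equals $1$ near $0$ and is supported in the ball of radius $h/3$. Define
$$f(x)=\sum_{k=0}^T\phi(x-\xi_k)\big[y_k+(q(x-\xi_{k+1})-\delta)e\big].$$
The summands have disjoint supports. Hence $f$ and each of its derivatives are bounded independently of $\epsilon$, and $f(0)=2e$. By Lemma 3, the first $T$ iterations from $0$ are successful and have $\chi(x_k)>\epsilon$. Therefore
$$S(\epsilon)\ge T\ge\epsilon^{-4+4/d}/C.\qquad∎$$

**Remark 1.** Averaging does not suffer this loss. In Avg-NTRM [1], the reference is updated by $R^i_{k+1}=(1-\lambda_k)R^i_k+\lambda_kf^i(x_{k+1})$, with $0<\lambda\le\lambda_k\le1$, until $a^k$ first changes. After that the method is monotone. With the ratio of Step 4, induction gives $f^i(x_k)\preceq R_k^i$, so the proof of Lemma 2 applies. In the first phase $\langle w,R_k^i\rangle$ never increases, and each success lowers it by at least $\lambda\delta$. In the second phase each success lowers $\varphi$ by at least $\delta$. Thus $S(\epsilon)=O(\epsilon^{-2})$ on every cone.

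**Remark 2.** Theorem 4 needs (R2). Let $\psi(y)=\min\{t:y\preceq te\}$. The rule $R=\max_j\psi(y_j)\,e$ satisfies (R1), and the counting argument of Theorem 2, with $\psi$ in place of $\langle w,\cdot\rangle$, gives $O(\epsilon^{-2})$. This rule, however, depends on the choice of origin and uses only one scalarization of the past values.

## 6 Conclusion and Future Directions

We have determined which vectors can serve as the maximum in a max-type trust-region method for (SOP).

1. The convergent max rules are exactly the $w$-least ones (Theorem 1).
2. The coordinatewise maximum is convergent exactly when $K$ is closed under positive parts and its interior misses a facet of the orthant (Theorem 2).
3. Convergent max rules need $O(\epsilon^{-2})$ successful iterations on polyhedral cones. On $\mathbb L^m$ with $N\ge2m-4$, their worst-case exponent is $4-4/(m-1)$ (Proposition 3 and Theorem 4).

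Several questions remain.

- Is the logarithm in Theorem 4 necessary, and what is the exact exponent when $N<2m-4$?
- What is the exponent for cones of positive semidefinite matrices of order at least three?
- The proof of Theorem 1 gives $O(\epsilon^{-2m})$ on every cone. Is there a cone for which some convergent max rule has exponent larger than $4$?
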